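# Mixing Times with Two Bits of Memory

Claude

*Autonomous unpublished manuscript*

**Abstract**

A reversible Markov chain with conductance $\Phi$ may need about $\Phi^{-2}$ steps to mix. Lifting it, that is, splitting each state into several copies, can reduce this to about $\Phi^{-1}$, which is best possible. The known general constructions need an unbounded number of copies. We show that four are always enough: every lazy reversible chain has a lift with at most four copies of each state whose mixing time is within polylogarithmic factors of $\Phi^{-1}$. The proof combines the forget time of Lovász and Winkler with a structure theorem for weighted graphs.

## 1 Introduction and preliminaries

A reversible walk wastes much of its time undoing its own steps. Diaconis, Holmes and Neal [8] showed that on a path this waste disappears if the walk remembers one bit, its direction. The idea has since become a standard way of designing non-reversible samplers (see, e.g., [9], [16]).

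Chen, Lovász and Pak [6] determined what memory can achieve when there is no limit on its amount. No lift of a chain with conductance $\Phi$ mixes in fewer than order $1/\Phi$ steps, and some lift comes within a logarithmic factor of this. Their walk selects a destination and a route to it, and remembers the route while following it. Jung, Shah and Shin [10] reduced the number of routes, and Apers, Sarlette and Ticozzi [1] studied variants of the model. In these general constructions the number of copies of a state grows with the chain.

This leaves a gap between the examples and the theory. A bit or two suffices when the state space has an evident notion of direction, but an arbitrary chain has none. Is the speed-up by bounded memory a feature of special geometries?

We show that it is not. Two bits bring every lazy reversible chain within polylogarithmic factors of the conductance bound (see Section 3). No assumption is made on degrees, transition probabilities or the stationary distribution.

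Our starting point is the theorem of Lovász and Winkler [14] that approximate mixing is equivalent to *forgetting*: reaching some common distribution, which may be far from stationary. So the walk needs no destination. It only has to reach a part of the state space where its past can be erased. We find a sequence of disjoint regions, each of which erases a little of the past using a single bit. Since the regions are disjoint, the position of the walk records how far the erasure has progressed.

Several ideas come from network routing. The erasure is the cut-matching game of Khandekar, Rao and Vazirani [11]. Playing its rounds in disjoint clusters, found by minimizing over partitions, is due to Chuzhoy [7]. For unweighted graphs, clusters arranged in series are the path-of-sets systems of Chekuri and Chuzhoy [4, 5]. Their constructions use integral flows, which are not available for arbitrary transition probabilities. We give a different construction, based on shortest paths.

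### 1.1 Preliminaries

Fix an irreducible reversible chain $(p_{xy})$ on a set $V$ of $n\ge2$ states, with stationary distribution $\pi$. It is *lazy* if $p_{xx}\ge1/2$ for all $x$. Its *ergodic flow* and *conductance* are
$$Q(x,y)=\pi_xp_{xy},\qquad \Phi=\min_{0<\pi(A)\le1/2}\frac{Q(A,V\setminus A)}{\pi(A)}.$$
An *edge* is a pair of distinct states with $Q(x,y)>0$. We put $\ell=\lceil\log_2n\rceil$ and $\pi_{\min}=\min_x\pi_x$. Measures are non-negative, and $|a|$ is the total mass of $a$. The letter $C$ denotes absolute constants, not always the same.

A *lift* is an irreducible chain on a finite set $\tilde V$, together with a map $\tilde V\to V$ under which its ergodic flow $\tilde Q$ projects to $Q$. Its stationary distribution $\tilde\pi$ then projects to $\pi$. The preimages of $x$ are the *copies* of $x$.

We write $t_{\rm mix}$ for the least $t$ such that, from every start, the distribution after exactly $t$ steps is within $1/4$ of stationarity in total variation. Following [14], we also use three measures defined by stopping rules, each taken from the worst start:

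- the *mixing time* $\mathcal H$, the least mean number of steps needed to achieve the stationary distribution exactly;
- the *maxing time* $\mathcal M$, the same with the maximum in place of the mean;
- the *forget time* $\mathcal F$, the least mean number of steps needed to achieve some fixed distribution of our choice.

Clearly $\mathcal F\le\mathcal H\le\mathcal M$.

### 1.2 Examples: memory

**Example 1.1 (Cycle)** The lazy walk on an $n$-cycle has $\Phi$ of order $1/n$ and $t_{\rm mix}$ of order $n^2$. Give the walk a direction, reversed about once in $n$ steps. This is essentially the lift of [8]. It has two copies of each state and mixes in order $n$ steps.

**Example 1.2 (Grid)** The $N\times N$ grid has $\Phi$ of order $1/N$. One way to forget is to travel to a fixed state. In a lift, however, that state is visited only about once in $N^2$ steps, so nothing is gained. The walk must forget while remaining spread over at least order $N$ states. On the grid it can alternate between horizontal and vertical runs. Our problem is to replace these runs in a graph without rows and columns.

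## 2 Flows and pipelines

A *flow* is a non-negative function $f$ on ordered pairs of distinct states. It *carries* a measure $a$ to a measure $b$ if
$$a(x)+\sum_yf(y,x)=b(x)+\sum_yf(x,y)\qquad\text{for all }x. \tag{1}$$
It is *feasible* if $f\le Q$. We use the max-flow min-cut theorem in the following form. For symmetric capacities $c$ on a set $X$, some flow $f\le c$ within $X$ carries $a$ to $b$ if and only if $|a(A)-b(A)|\le c(A,X\setminus A)$ for all $A\subseteq X$.

By cancelling cycles we can make a flow acyclic. It can then be *followed* without memory. Let $\theta(x)$ be the common value in (1). At $x$, move to $y$ with probability $f(x,y)/\theta(x)$, and stop with probability $b(x)/\theta(x)$. If we start with the measure $a$, induction along a topological order shows that $f(x,y)$ is the expected use of $(x,y)$, and that we stop with the measure $b$.

**Definition.** A *pipeline* of length $m\ge0$ and width $u\in(0,1]$ consists of disjoint sets $Y_0,\dots,Y_m$ and distributions $a_j$ on $Y_j$, with the following properties.

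- **(P1)** For every distribution $a\le2a_0$, some feasible flow carries $u\pi$ to $ua$.
- **(P2)** For every $j<m$ and every measure $a\le a_j$, some feasible flow carries $ua$ to $u|a|\,a_{j+1}$, using only steps from $Y_j$ to $Y_j\cup Y_{j+1}$.
- **(P3)** $\pi(Y_0\cup\dots\cup Y_{m-1})\le1/2$.

A *hub* is a pipeline of length $0$ in which $a_0$ is concentrated on one state.

## 3 Main results

### 3.1 Lifts with four copies

**Theorem 3.1** *Every lazy reversible chain has a lift with at most four copies of each state for which*
$$t_{\rm mix}\le T^*:=C\,\frac{\ell^{70}+\log(1/\pi_{\min})}{\Phi}$$
*and $\mathcal M\le CT^*\log(T^*/\pi_{\min})$. On the other hand, every lift, of any size, has $t_{\rm mix}\ge1/(4\Phi)$ and $\mathcal F\ge1/(4\Phi)$.*

The lower bounds are the familiar conductance bounds (cf. [6]). The upper bound is an existence theorem: as in [6], the construction uses the whole chain. We have not tried to optimize the exponent. Example 1.1 shows that at least two copies are needed, and we do not know whether two or three always suffice.

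The theorem also applies when only the graph is prescribed, as in the fastest mixing problem [3]. Given a connected graph $G$ on $V$ and a positive distribution $\pi$, let $\Phi^*$ be the largest conductance of a reversible chain on $G$ with stationary distribution $\pi$. A *sampler* is a finite irreducible chain with a map to $V$, such that its stationary distribution projects to $\pi$ and each step projects to an edge of $G$ or to a pause.

**Corollary 3.2** *Every sampler has $t_{\rm mix}\ge1/(4\Phi^*)$. Some sampler with at most four states over each vertex has $t_{\rm mix}\le C(\ell^{70}+\log(1/\pi_{\min}))/\Phi^*$.*

The structural result behind these bounds is the following.

**Theorem 3.3** *For every reversible chain and every $m\ge1$, there is a hub or a pipeline of length $m$, of width at least $\Phi/(Cm^{26}\ell^{18})$.*

### 3.2 The size of the gain

A lazy reversible chain has $t_{\rm mix}\le C\Phi^{-2}\log(1/\pi_{\min})$; see [13]. For this reason lifting is often said to gain at most a square root. Without the logarithm this statement is false, even for one bit.

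**Proposition 3.4** *For every integer $t\ge2$ there is a lazy reversible chain with $t_{\rm mix}>2^t/8$ which has a two-copy lift with $t_{\rm mix}\le Ct$.*

## 4 Tools

### 4.1 Forgetting and hitting

The first lemma is a form of Lemmas 5.3 and 5.7 of [14]. It does not require reversibility.

**Lemma 4.1** *Consider a finite irreducible chain with stationary distribution $\pi$. Suppose that from every state some stopping rule of mean length at most $t$ achieves a distribution within $\varepsilon<1/2$ of a fixed $\nu$. Then the hitting time $\tau_U$ of any non-empty set $U$ satisfies $\pi(U)\,\mathsf E\tau_U\le t/(1-2\varepsilon)$, from every start.*

**Proof.** Solve $\psi-P\psi=\mathbf 1_U-\pi(U)$, where $P$ is the transition matrix, and let $D=\max\psi-\min\psi$. If the walk $(w_s)$ starts at $x$ and $\tau$ is a stopping time of finite mean, then
$$\psi(x)-\mathsf E\psi(w_\tau)=\mathsf E\sum_{s<\tau}\big(\mathbf 1_U(w_s)-\pi(U)\big).$$
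For the given rules the right side lies in $[-t\pi(U),\,t(1-\pi(U))]$. Comparing two starts gives $D\le t+2\varepsilon D$. Taking $\tau=\tau_U$ gives $\pi(U)\mathsf E\tau_U\le D$. □

### 4.2 Short flows

**Lemma 4.2** *If a feasible flow carries $u\pi$ to $ua$, then some feasible acyclic flow carries $\frac u2\pi$ to $\frac u2a$ and has no directed path longer than $C\Phi^{-1}\log(1/\pi_{\min})$.*

**Proof.** Among feasible flows from $\frac u2\pi$ to $\frac u2a$, let $f$ minimize $\sum f(x,y)$. By duality for minimum cost flows, there is an integer function $h$ such that, on edges,
$$f(x,y)>0\ \Rightarrow\ h(x)-h(y)\ge1,\qquad f(x,y)<Q(x,y)\ \Rightarrow\ h(x)-h(y)\le1.$$

Let $A=\{h\ge k\}$. No flow enters $A$, so the flow leaving it is $\frac u2(\pi(A)-a(A))\le\frac12Q(A,V\setminus A)$. Every edge leaving $A$ is saturated, except possibly those from level $k$ to level $k-1$. Hence these two levels each have stationary measure at least
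$$\tfrac12Q(A,V\setminus A)\ge\tfrac\Phi2\min\{\pi(A),1-\pi(A)\}.$$
Starting from either extreme level, the accumulated measure therefore grows by a factor $1+\Phi/2$ per level until it exceeds $1/2$. This bounds the number of levels, and $h$ decreases strictly along $f$. □

### 4.3 Forgetting in a pipeline

To *run* a pipeline, split each $a_j$, $j<m$, into measures $a_j^+$ and $a_j^-$ of mass $1/2$. By (P2), choose acyclic flows $f_j^\pm$ carrying $ua_j^\pm$ to $\frac u2a_{j+1}$. A walk that enters $Y_j$ at $y$ draws a sign with probabilities $a_j^\pm(y)/a_j(y)$, and follows the flow with that sign into $Y_{j+1}$.

If the walk starts from $a_0$, its entry point $W_j$ in $Y_j$ has distribution $a_j$. Moreover, the sign drawn in $Y_j$ is independent of $W_{j+1}$. The next lemma adapts the argument of [11].

**Lemma 4.3** *There is an $m\le C\ell^2$, depending only on $n$, such that every pipeline of length $m$ can be run so that*
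$$\sum_s a_0(s)\,d_{\rm TV}\big(\mathsf P(W_m\in\cdot\mid W_0=s),\,a_m\big)\le\frac1{100}.$$

**Proof.** At stage $j$, associate with each $y$ in the support of $a_j$ the vector
$$q_y=\frac{\mathsf P(W_0=\cdot\mid W_j=y)}{a_0(\cdot)}\in L^2(a_0),$$
and let $\chi_j=\operatorname{Var}(q_{W_j})=\mathsf E\|q_{W_j}-1\|^2$. Then $\chi_0<n$. By Cauchy–Schwarz, the sum in the lemma is at most $\frac12\sqrt{\chi_m}$. By the Markov property, the vector at the next stage is $\mathsf E(q_{W_j}\mid W_{j+1})$, so
$$\chi_j-\chi_{j+1}=\mathsf E\operatorname{Var}(q_{W_j}\mid W_{j+1}). \tag{2}$$

Suppose $\chi_j>0$. Let $g(y)$ be the inner product of $q_y$ with a standard Gaussian vector. Let $\Lambda$ be the largest ratio $|g(y)-g(y')|/\|q_y-q_{y'}\|$ over pairs with $q_y\ne q_{y'}$. Over the choice of the Gaussian vector, $\operatorname{Var}g(W_j)$ has mean $\chi_j$, and $\Lambda^2$ has mean at most $C\ell$. Choosing a suitable outcome and rescaling, we obtain a function $g$ with
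$$|g(y)-g(y')|\le\|q_y-q_{y'}\|,\qquad \operatorname{Var}g(W_j)\ge\chi_j/(C\ell).$$

Split $a_j$ at a median $\mu$ of $g$, so that $g\ge\mu$ on the support of $a_j^+$ and $g\le\mu$ on that of $a_j^-$. The sign is independent of $W_{j+1}$, so $\mu$ remains a median of $g(W_j)$ conditionally on $W_{j+1}$. A median lies within one standard deviation of the mean. Hence (2) is at least
$$\mathsf E\operatorname{Var}(g(W_j)\mid W_{j+1})\ge\tfrac12\mathsf E(g(W_j)-\mu)^2\ge\frac{\chi_j}{2C\ell}.$$
Thus $O(\ell^2)$ stages suffice. □

### 4.4 Shortest paths and clusters

We use two classical results.

- **(LR)** Leighton and Rao [12]: for some $F$ with $\Phi/(C\ell)\le F\le\Phi$, there is a weighted family of simple paths with total weight $F\pi_x\pi_y$ from $x$ to $y$, for all $x,y$, whose load on each edge is at most $Q$. Paths from $x$ to $x$ are trivial.
- **(B)** Bartal [2]: for every metric $\rho$ on $n$ points and every $r>0$, there is a random partition into sets of diameter at most $r$ which separates $x$ and $y$ with probability at most $C\ell\rho(x,y)/r$.

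**Lemma 4.4** *There are edge lengths in $[1,11n]$ and a weighted family of shortest paths, with weight at most $F\pi_x\pi_y$ from $x$ to $y$, total weight at least $0.9F$, and edge loads $c\le Q$.*

**Proof.** Among families with the demands in (LR), with no capacity constraint, minimize
$$\sum_e\big(c(e)+10n\,(c(e)-Q(e))^+\big).$$
By (LR) the minimum is at most $nF$, so the total excess load is at most $F/10$. By convex optimality, the minimizer also minimizes a linear function of the loads whose coefficients are subgradients of the summands. These coefficients lie in $[1,10n+1]$. Taking them as lengths, every path used is a shortest path. Deleting paths of total weight at most $F/10$ removes the excess. □

Fix this family and call its members *geodesics*. Let $\rho$ be the shortest path metric; its non-zero values lie in $[1,11n^2]$. All distances and diameters below refer to $\rho$.

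For $X\subseteq V$, let $\lambda(X)$ be the weight of the geodesics meeting $X$. Let $\mu(x)$ be the weight of geodesics starting at $x$ plus the weight of those ending there, so that $|\mu|\le2F$. Define the *boundary measure* of $X$ and its mass by
$$b_X(x)=\mu(x)+c(x,V\setminus X)\quad(x\in X),\qquad \beta(X)=|b_X|.$$
Then $\lambda(X)\le\beta(X)$. We call $X$ *$\alpha$-linked* if
$$c(A,X\setminus A)\ge\alpha\min\{b_X(A),b_X(X\setminus A)\}\qquad\text{for all }A\subseteq X.$$
By max-flow min-cut, an $\alpha$-linked set has the following property:

$$\text{if } a,a'\le b_X \text{ and } |a|=|a'|,\text{ some flow } f\le c \text{ within } X \text{ carries } \alpha a \text{ to } \alpha a'. \tag{3}$$

The classes of a partition are called *clusters*, and its *cost* is the sum of $\beta$ over them. Decompositions of the following kind go back to Räcke [15].

**Lemma 4.5** *For $0<\alpha\le1/4$, every $X\subseteq V$ has a partition into $\alpha$-linked clusters with cost at most $n^{3\alpha}\beta(X)$.*

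**Proof.** Split clusters along violated inequalities as long as possible. Define $\theta$ by $2^\theta=(1+\alpha)/(1-\alpha)$; then $\theta\le3\alpha$. It suffices to check that the sum of $\beta(Z)(\#Z)^\theta$ over clusters $Z$ never increases.

Suppose $Z$ is split into $A$ and $B$, with $\#A\le\#Z/2$, and let $s=b_Z(A)$. The cut has load at most $\alpha s$. Hence the new contribution, divided by $(\#Z)^\theta$, is at most
$$(1+\alpha)s\,2^{-\theta}+b_Z(B)+\alpha s=\beta(Z).\qquad\square$$

### 4.5 From clusters to pipelines

A *string* of $k$ clusters with parameters $\alpha\le1$ and $v>0$ consists of the following.

- Disjoint sets $Y_1,\dots,Y_k$, and $\alpha$-linked sets $X_j\subseteq Y_j$ with $\lambda(X_j)\ge v$.
- For each $j<k$, a *link*. This is a family of paths from $X_j$ to $X_{j+1}$, of total weight $v$, with load at most $c$ on each directed edge. Each path consists of a part in $Y_j$ followed by a part in $Y_{j+1}$. The measures of the first and last vertices are at most $b_{X_j}$ and $b_{X_{j+1}}$, respectively.

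**Lemma 4.6** *A string of $2m+2$ clusters gives a pipeline of length $m$ and width $\alpha v/4$. A state $z$ with $\lambda(\{z\})\ge v$ gives a hub of width $v/4$.*

**Proof.** Take the half of the string whose sets $Y_j$ have the smaller total stationary measure, and renumber it $0,\dots,m$. This ensures (P3). Let $a_0$ be the distribution of the first vertex in $X_0$ on a random geodesic meeting $X_0$. For $j\ge1$, let $a_j$ be the distribution of the first vertex in $Y_j$ on a random path of the preceding link.

Let $a\le2a_0$ be a distribution. Initial segments of geodesics, with suitably reduced weights, carry some measure $\sigma\le F\pi$ to $\frac v2a$. The measures $\sigma$ and $\frac v2\pi$ have the same mass and are both at most $F\pi$. So their values on any set $A$ differ by at most
$$F\min\{\pi(A),1-\pi(A)\}\le Q(A,V\setminus A),$$
and a feasible flow carries $\frac v2\pi$ to $\sigma$. Adding the two flows and halving proves (P1) with width $v/4$. The same argument proves the assertion about hubs.

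Now let $a\le a_j$, with $j<m$. For $j\ge1$, final parts of the preceding link, with reduced weights, carry $va$ to a measure bounded by $b_{X_j}$. For $j=0$ we already have $va\le b_{X_0}$. Multiply by $\alpha$, use (3) to pass to the appropriate multiple of the starting measure of the next link, and follow that link until it enters $Y_{j+1}$. This carries $\alpha va$ to $\alpha v|a|\,a_{j+1}$ by a flow bounded by $3c$, and (P2) follows. □

## 5 Proofs of the main results

### 5.1 Finding a pipeline: proof of Theorem 3.3

Put
$$k=2m+2,\qquad \delta=\frac1{20k},\qquad K=\frac{2(k+1)}\delta,\qquad \alpha_0=\frac1{24\ell^2}.$$
Call a set $X$ *busy* if $\lambda(X)>\delta F$. A busy singleton gives a sufficiently wide hub by Lemma 4.6, so assume there is none. We must then find a string of $k$ clusters.

There are three steps. Many distant busy clusters yield a string directly. If they never occur, there is a cheap partition without busy clusters. Such a partition yields a string as well.

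**Lemma 5.1** *Suppose there are $K$ busy $\alpha_0$-linked sets, each of diameter at most $r$, at mutual distances greater than $10r$. Then there is a string of $k$ clusters with parameters $\alpha_0$ and $v=\delta F/(4K^3)$.*

**Proof.** Call an ordered triple of distinct sets among these *rare* if the geodesics visiting them in that order have weight less than $2v$. The geodesics that visit some rare triple in order have total weight at most $\delta F/2$. Hence each of the $K$ sets is met by other geodesics of weight at least $\delta F/2$, and one such geodesic meets at least $\delta K/2=k+1$ of the sets.

We thus obtain sets $Z,X_1,\dots,X_k$ such that no triple $(Z,X_j,X_{j+1})$ is rare. Fix $z\in Z$, put $h(x)=\rho(z,x)$, and let $h_j$ be the value of $h$ at some point of $X_j$.

On each geodesic visiting $Z,X_j,X_{j+1}$ in order, take a segment from $X_j$ to $X_{j+1}$ which comes after the visit to $Z$ and whose interior avoids $X_j\cup X_{j+1}$. Its length $s$ exceeds $10r$. The geodesic has already passed within distance $r$ of $z$, so $h$ has a net increase of at least $s-2r$ along the segment. The total variation of $h$ there is at most $s$. Consequently the sum of all decreases of $h$ along the segment is at most $r$.

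It follows that $h_{j+1}-h_j>6r$, and that $h$ stays in $[h_j-2r,\,h_{j+1}+2r]$ on the segment. Choose $s_j$ uniformly in $(h_j+2r,\,h_{j+1}-2r)$. The segment crosses this level downwards with probability at most $1/2$. So we can fix $s_j$ such that segments of weight at least $v$ cross it only once.

Put $Y_j=\{s_{j-1}<h\le s_j\}$, where $s_0=-\infty$ and $s_k=\infty$. The retained segments, scaled to weight $v$, are the required links. □

**Lemma 5.2** *If the hypothesis of Lemma 5.1 fails for every $r$, then $V$ has a partition into $\alpha_0$-linked clusters, none of them busy, with cost at most $B=CK\ell^2F$.*

**Proof.** Start with the partition of $V$ given by Lemma 4.5. Let $r$ run down through the powers of two, from $2^{2\ell+4}$ to $1$. We maintain that, at the beginning of round $r$, all clusters are $\alpha_0$-linked and the busy ones have diameter at most $r$.

A maximal family of busy clusters at mutual distances greater than $10r$ has fewer than $K$ members. So there are at most $K$ balls of radius $12r$ such that each busy cluster lies in one of them. The edges of a geodesic within such a ball have total length at most $24r$. Therefore the sum of $c(x,y)\rho(x,y)$ over edges inside busy clusters is at most $24rKF$.

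By (B), we can split the busy clusters into pieces of diameter at most $r/2$ while adding at most $C\ell KF$ to the cost. Apply Lemma 4.5 to these pieces, completing the round.

There are at most $7\ell$ rounds. The factors from Lemma 4.5 multiply to at most $n^{24\alpha_0\ell}\le2$, which gives the bound on the cost. After the last round a busy cluster would be a singleton, and we have excluded these. □

We take the constant in $B$ to be at least $1$, and define
$$N=\frac{4B}{\delta F}+1,\qquad \alpha=\frac1{30\ell N^2},\qquad \eta=\frac{F}{50N^2k^2},\qquad N'=\frac B\eta.$$
Then $\alpha\le\alpha_0$ and $\eta\le\delta F/4$.

**Lemma 5.3** *If the partition in Lemma 5.2 exists, then there is a string of $k$ clusters with parameters $\alpha$ and*
$$v=\min\Big\{\frac F{20N'^2},\ \frac{\alpha F}{20N^2k}\Big\}.$$

**Proof.** Among partitions into $\alpha$-linked clusters that are not busy, choose one of minimum cost. This cost is at most $B$. Call a cluster *big* if $\beta>\delta F/4$, and *small* otherwise. Call a small cluster *tiny* if $\beta\le\eta$. There are at most $N$ big clusters and at most $N'$ non-tiny ones.

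*Step 1: edges between small clusters have total load at most $F/10$.* Pack the small clusters greedily into at most $N$ groups, each of cost at most $\delta F/2$. If the claim fails, some union $X$ of at most two groups contains edges between clusters with total load $e>F/(10N^2)$.

Merging the clusters in $X$ saves $2e$. Since $\beta(X)\le\delta F$, no subset of $X$ is busy. Decomposing $X$ by Lemma 4.5 adds at most
$$(n^{3\alpha}-1)F\le\big(2^{1/(10N^2)}-1\big)F\le F/(10N^2).$$
This contradicts minimality.

*Step 2: removing weak connections.* Make the following deletions. The last column bounds the weight of the geodesics affected.

| Deletion | Weight |
|---|---|
| All edges between distinct small clusters | $F/10$ |
| All non-tiny clusters with $\lambda<F/(20N')$ | $F/20$ |
| All edges between non-tiny clusters $X,X'$ with $c(X,X')<F/(10N'^2)$ | $F/20$ |
| For each weak pair $X,X'$ and each tiny $Z$, the lighter of the bundles of edges from $Z$ to $X$ and from $Z$ to $X'$ | $F/20$ |

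Here a pair of distinct big clusters is *weak* if
$$\sum_{Z\text{ tiny}}\min\{c(Z,X),c(Z,X')\}<\frac F{10N^2}. \tag{4}$$
All loads refer to the original $c$. Let $\Gamma$ be the graph on the remaining clusters given by the remaining edges of positive load. Geodesics of total weight at least $0.65F$ are unaffected, and they project to walks in $\Gamma$.

*Step 3: $\Gamma$ contains a path with $2k$ vertices.* Suppose not. Then every branch of a depth-first search forest of $\Gamma$ has fewer than $2k$ vertices. Take a deepest vertex whose subtree has stationary measure greater than $1/2$, and let $S$ consist of it and its ancestors. If there is no such vertex, let $S=\emptyset$. Every edge of $\Gamma$ joins a vertex to an ancestor, so every component of $\Gamma-S$ has measure at most $1/2$.

Geodesics with both ends in the same component therefore have weight at most $F/2$. Those meeting $S$ have weight at most $2k\delta F=F/10$, since no cluster is busy. The sum is less than $0.65F$, a contradiction.

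*Step 4: the links.* In $\Gamma$, all neighbors of a tiny cluster are big. So the path contains non-tiny clusters $X_1,\dots,X_k$ such that each consecutive pair is of one of two kinds:

- the two clusters are adjacent in $\Gamma$;
- both are big, and they have a common tiny neighbor in $\Gamma$.

By Step 2, $\lambda(X_j)\ge v$. For a pair of the first kind, the direct edges provide a link of weight $v$. A pair of the second kind is not weak.

Assign each tiny cluster independently to a uniform index in $\{1,\dots,k\}$. For a pair $X_j,X_{j+1}$ of the second kind, restrict the sum in (4) to the clusters assigned to $j$. The restricted sum has mean $M\ge F/(10N^2k)$ and variance at most $\eta M$. By Chebyshev's inequality it is less than $M/2$ with probability at most $4/(5k)$. Fix an assignment for which this happens for no $j$.

Let $Y_j$ be the union of $X_j$ and the tiny clusters assigned to $j$. By (3), each such cluster $Z$ transmits $\alpha\min\{c(Z,X_j),c(Z,X_{j+1})\}$ from $X_j$ to $X_{j+1}$ within the loads $c$. These flows have total value at least $v$. Decomposing them into paths and scaling gives the link. □

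Finally, $N=O(k^3\ell^2)$, $1/\alpha=O(k^6\ell^5)$ and $N'=O(k^{10}\ell^6)$. In both Lemma 5.1 and Lemma 5.3, the product of the two parameters is therefore at least $F/(Ck^{26}\ell^{17})$. Lemma 4.6 and $F\ge\Phi/(C\ell)$ complete the proof of Theorem 3.3. □

### 5.2 Building the lift: proof of Theorem 3.1

Take $m$ from Lemma 4.3. Theorem 3.3 supplies a pipeline of width $u\ge\Phi/(C\ell^{70})$, which we run as in that lemma. If it is a hub, set $m=0$; the conclusion of the lemma is then trivial. Fix an integer $T\ge100/u$ which is also at least $50$ times the length bound in Lemma 4.2. We can take
$$T\le C\,\frac{\ell^{70}+\log(1/\pi_{\min})}\Phi.$$

The lift will live on a subset of $V\times\{0,1,2,3\}$. We call the second coordinate the *layer*. Roughly once in $T$ steps, the walk leaves layer $0$ for a trip that makes it forget its position.

**Trips.** For $s$ in the support of $a_0$, let
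$$e(s)=d_{\rm TV}\big(\mathsf P(W_m\in\cdot\mid W_0=s),\,a_m\big)+\frac1T\,\mathsf E(\text{steps in the pipeline}\mid W_0=s).$$
From $a_0$, a directed edge $(x,y)$ is used at most $2Q(x,y)/u$ times on average. By laziness, the mean number of steps is at most $1/u$. Thus $e$ has mean at most $1/50$ under $a_0$.

Let $a$ be $a_0$ conditioned on $\{e\le1/25\}$, so that $a\le2a_0$. By (P1) and Lemma 4.2, there is a short feasible flow $f$ from $\frac u2\pi$ to $\frac u2a$.

A *trip* from $x$ begins at $(x,1)$ and follows $f$ in layer $1$. When $f$ stops, the trip draws its first sign and changes layer. It then runs through the pipeline, using layer $2$ for the sign $+$ and layer $3$ for the sign $-$. Later signs are drawn as part of the step entering $Y_j$. The step entering $Y_m$ lands in layer $0$. In the case of a hub, the trip goes directly to layer $0$ when $f$ stops.

In addition, at each step the trip *aborts* with probability $1/T$, moving instead from $(y,i)$ to $(y,0)$. It ends on reaching layer $0$. Since the sets $Y_j$ are disjoint, these rules are Markovian.

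From every $x$, the probability of aborting in layer $1$ is at most $1/25$, and $f$ stops only where $e\le1/25$. So the final distribution is within $2/25$ of $\nu=a_m\times\{0\}$.

We also discard very rare states. Suppose a trip from $\pi$ makes fewer than $\pi_{\min}/(300n)$ expected visits to some state outside layer $0$. Remove that state, and redirect steps into it to layer $0$ over the same vertex. Repeat as long as possible. From any start, each of the at most $3n$ removals changes the outcome with probability at most $1/(300n)$. Hence

$$\text{every trip ends with a distribution within } 1/10 \text{ of } \nu. \tag{5}$$

A trip from $\pi$ traverses a directed edge $(x,y)$ at most $6Q(x,y)/u$ times on average: $2Q(x,y)/u$ in layer $1$, and $4Q(x,y)/u$ in the pipeline. Counting the start, it therefore arrives over $x$ at most $\pi_x+3\pi_x/u\le4\pi_x/u$ times. Each arrival gives at most two visits outside layer $0$, so it makes at most $8\pi_x/u$ such visits over $x$.

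**The ergodic flow.** Define a function $R$ on pairs of lifted states as the sum of three contributions.

1. *Launches:* $\pi_x/T$ from $(x,0)$ to $(x,1)$, for each $x$.
2. *Trips:* $1/T$ times the expected transition counts of a trip from $\pi$.
3. *Rests:* for $x\notin Y_0\cup\dots\cup Y_{m-1}$, the state $(x,2)$ is not used by trips. Put $\pi_x/(8T)$ in each direction between it and $(x,0)$, and a loop of value $(1-1/T)\pi_x/8$ on it.

Inflow equals outflow at every state outside layer $0$. Let $\bar R$ be the projection of $R$ to $V\times V$. The estimates above give
$$\bar R(x,y)\le\frac{6Q(x,y)}{uT}\quad(x\ne y),\qquad \bar R(x,x)\le\Big(\frac18+\frac{10}{uT}\Big)\pi_x.$$
Since $uT\ge100$ and the chain is lazy, $\bar R\le Q/2$. Define $\tilde Q$ by adding to $R$ the value $Q(x,y)-\bar R(x,y)$ from $(x,0)$ to $(y,0)$, for all $x,y$.

Then $\tilde Q$ projects exactly to $Q$. Inflow equals outflow over each $x$ as a whole, and at each copy outside layer $0$. Hence it does so at $(x,0)$ as well. Thus $\tilde Q$ is the ergodic flow of a chain on the states with positive row sum $\tilde\pi$. This chain is irreducible, since layer $0$ carries at least $Q/2$ and every other state communicates with layer $0$. It is our lift.

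Outside layer $0$, it follows the rules for trips, or rests for a geometric time with mean $T$. At $(x,0)$, a launch has probability $\pi_x/(T\tilde\pi(x,0))\ge1/T$, and is eight times as likely as entering a rest.

**Mixing.** From any state, wait for a new launch and stop when the resulting trip ends. Reaching layer $0$, waiting there for the launch, and completing the trip each take mean time at most $T$. Intervening rests add $T/8$. So this rule has mean length at most $4T$, and by (5) it achieves $\nu$ within $1/10$.

The set $U$ of rest states has $\tilde\pi(U)\ge1/16$, by (P3). Lemma 4.1 now gives $\mathsf E\tau_U\le80T$ from every start.

The rests let us pass from a stopping rule to a fixed time. Let $\tau$ be the time needed to reach $U$, leave it, and then carry out the preceding rule. We can write $\tau=\gamma+\tau'$, where $\mathsf E\tau'\le84T$, and $\gamma$ is geometric with mean $T$ and independent of the pair $(\tau',w_\tau)$. For each integer $t\in(840T,841T]$ and each state $\xi$,
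$$\mathsf P(\tau=t,\ w_\tau=\xi)\ge\frac{c_0}T\,\mathsf P(\tau'\le840T,\ w_\tau=\xi),$$
where $c_0>0$ is an absolute lower bound on $(1-1/T)^{841T}$.

For any two starts, the measures $\mathsf P(\tau'\le840T,\ w_\tau=\cdot)$ overlap in mass at least $0.6$, by (5) and Markov's inequality. So the laws of $(\tau,w_\tau)$, restricted to $\tau\le841T$, overlap in mass at least $0.6c_0$. By the strong Markov property, so do the distributions at time $841T$. Iterating gives $t_{\rm mix}\le CT$.

Every lifted state has $\tilde\pi\ge\pi_{\min}/(300nT)$, and $n\le1/\pi_{\min}$. Hence after $t=CT\log(T/\pi_{\min})$ steps, the distribution from any start lies between $\frac45\tilde\pi$ and $\frac54\tilde\pi$. Lemma 5.13 of [14] states that this implies $\mathcal M\le2t$.

**Lower bounds.** In any lift, let $A$ be the preimage of a set attaining $\Phi$. It has measure at most $1/2$ and outgoing ergodic flow $\Phi\tilde\pi(A)$. The standard bottleneck bound [13] gives $t_{\rm mix}\ge1/(4\Phi)$.

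Started from $\tilde\pi$ conditioned on $A$, the walk leaves $A$ within $t$ steps with probability at most $t\Phi$. Its mean exit time is thus at least $1/(2\Phi)$. Lemma 4.1, with $\varepsilon=0$ and $U=\tilde V\setminus A$, gives $\mathcal F\ge1/(4\Phi)$. □

### 5.3 The remaining assertions

**Proof of Corollary 3.2.** The projected ergodic flow of a sampler crosses each cut equally in both directions. Symmetrizing it therefore gives a reversible chain on $G$ with the same cut values, and its conductance is at most $\Phi^*$. The bottleneck bound proves the first assertion. For the second, apply Theorem 3.1 to the lazy version of a chain attaining $\Phi^*$. □

**Proof of Proposition 3.4.** Fix an orthonormal basis of the zero-sum subspace of $\mathbb R^{t+1}$. In this basis let $A$ have ones strictly above the diagonal and zeros elsewhere, and let $A$ annihilate constants. Then $A^t=0$, while $A^j$ has a positive $(1,t)$ entry for $1\le j<t$. So every word in $A$ and $A^{\mathsf T}$ without $t$ consecutive equal letters is non-zero.

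Let $\Pi$ be the uniform transition matrix on $t+1$ symbols. Choose $\varepsilon>0$ so that $M_0=\Pi+\varepsilon A$ has positive entries. Put
$$M=M_0^{\otimes r},\qquad P=\tfrac12I+\tfrac14(M+M^{\mathsf T}).$$
Both $M^t$ and $(M^{\mathsf T})^t$ produce the uniform distribution exactly.

Lift $P$ by adding a sign. With probability $1/2$, move by $M$ or $M^{\mathsf T}$ according to the sign. With probability $1/(4t)$, reverse the sign. Otherwise pause. With probability bounded below, the first $4t$ steps contain at least $t$ moves and no reversal, which makes the position uniform. In the next $4t$ steps, either final sign has probability bounded below. Hence the lift has $t_{\rm mix}\le Ct$.

Now run $P$ for $s\le2^t/8$ steps, from a state in which all symbols are equally frequent. With probability at least $1-s2^{1-t}\ge3/4$, the word of moves has no run of length $t$. For each such word, the corresponding product of $M_0$ and $M_0^{\mathsf T}$ differs from $\Pi$. Given the word, the coordinates evolve independently. As $r\to\infty$, the empirical distribution of pairs (initial symbol, final symbol) therefore distinguishes the outcome from a uniform one. There are only finitely many words, so for large $r$ the distance from stationarity exceeds $1/4$. □
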